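# A short proof of the Jacobian formula for partial correlations on a regular vine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewandowski, Kurowicka and Joe computed the Jacobian determinant of the transformation from a positive definite correlation matrix to its partial correlations on an arbitrary regular vine. We give a short proof of their formula for every dimension $d\ge 2$ and every regular vine. The logarithm of each principal minor is weighted by the number of variables that it omits. With these weights the formula becomes a single telescoping sum over the edges of the vine. The proof uses Schur's determinant identity and elementary facts about trees, and all the required properties of vines are derived from the definition.

*AMS subject classifications:* 62H20, 62E15

*Keywords:* Regular vine, Correlation matrix, Partial correlation, Jacobian

## 1. Introduction

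Joe [1] showed how to generate a random positive definite correlation matrix from independent partial correlations on a $D$-vine. Lewandowski, Kurowicka and Joe [2] carried the construction over to all regular vines in the sense of Bedford and Cooke [3]. Their main theorem [2, Theorem 4] is a product formula for the Jacobian of the transformation from correlations to partial correlations. It explains why suitable Beta distributions on any regular vine give a matrix $\mathbf R$ with density proportional to $\det(\mathbf R)^{\eta-1}$.

The Jacobian matrix is triangular, so the difficulty lies in evaluating the product of its diagonal entries. In [2] an induction first expresses these entries through multiple correlations. The entries involving one chosen variable are then arranged along a chain of nested conditioning sets, which gives a recursion in the dimension. A second induction solves the recursion, using the factorization of $\det(\mathbf R)$ due to Kurowicka and Cooke [4].

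Shorter treatments exist for the $C$-vine, whose partial correlations parametrize the rows of the Cholesky factor. See Pourahmadi and Wang [5] and Forrester and Zhang [6] for the Jacobian, and Hansen [7] for the Beta distributions. Kurowicka [8] studies the related problem for chordal sparsity patterns. For a general regular vine we know of no earlier proof simpler than that of [2].

We keep the triangular form from [1,2] and evaluate the product in one step. The tool is the vine telescoping formula, stated for general set functions by Kiriliouk, Lee and Segers [9, Section 2.2] in their work on multivariate extremes. We prove it below by counting degrees. Applied to $\log\det(\mathbf R_A)$, where $\mathbf R_A$ is the principal submatrix indexed by $A$, it gives the factorization of [4]. Our contribution is the observation that, applied to
$$(d-\#A)\log\det(\mathbf R_A),$$
it gives the Jacobian formula.

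Section 2 contains the complete proof. Section 3 recovers the method of generating random correlation matrices, and Section 4 compares the argument with the original one.

## 2. The Jacobian for partial correlations on a regular vine

Let $d\ge2$ and $E_0=\{1,\dots,d\}$. A *vine* on $d$ variables is a sequence of trees $T_1,\dots,T_{d-1}$, where $T_k$ has node set $E_{k-1}$ and edge set $E_k$. It is *regular* if, whenever $\{a,b\}\in E_k$ with $k\ge2$, the edges $a$ and $b$ of $T_{k-1}$ have a common node. Fix a regular vine and put $E=E_1\cup\dots\cup E_{d-1}$. Since $\#E_k=d-k$, we have $\#E=\binom d2$. The only edge of $T_{d-1}$ is called the *top edge*.

Put $U_i=\{i\}$ for $i\in E_0$. The *constraint*, *conditioning* and *conditioned* sets of an edge $e=\{a,b\}$ are, respectively,
$$U_e=U_a\cup U_b,\qquad D_e=U_a\cap U_b,\qquad C_e=U_e\setminus D_e .$$
The following properties are standard [3]. We prove them to keep the argument self-contained.

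**Lemma 1.** *Let $e=\{a,b\}\in E_k$.*

(a) *We have $\#U_e=k+1$, $\#D_e=k-1$ and $C_e=\{i,j\}$, where $U_a=D_e\cup\{i\}$ and $U_b=D_e\cup\{j\}$. If $k\ge2$, then $D_e=U_c$, where $c$ is the common node of $a$ and $b$.*

(b) *Each pair of variables is the conditioned set of exactly one edge. For a pair contained in $U_e$ and different from $C_e$, that edge belongs to one of $T_1,\dots,T_{k-1}$.*

**Proof.** (a) A subtree of $T_l$ with $m$ edges has $m+1$ nodes. If $l\ge2$, these nodes are edges of $T_{l-1}$, and by regularity they again form a subtree. Descending in this way from the single edge $e$, we arrive at $k+1$ nodes of $T_1$, which make up $U_e$. Likewise $U_a$ and $U_b$ have $k$ elements each, so their intersection $D_e$ has $k-1$. For $k\ge2$, the set $U_c$ is contained in $D_e$ and also has $k-1$ elements.

(b) By (a), a pair in $U_e$ other than $C_e$ is contained in $U_a$ or in $U_b$. Repeating this step, we find an edge of an earlier tree whose conditioned set is that pair. The top edge has constraint set $E_0$, so all $\binom d2$ pairs occur as conditioned sets. There are $\binom d2$ edges, so each pair occurs once. ■

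For a real function $F$ on the subsets of $E_0$ and an edge $e=\{a,b\}$, write
$$\Delta_eF=F(U_e)-F(U_a)-F(U_b)+F(D_e).$$
The next lemma is the telescoping formula of [9] in additive form.

**Lemma 2.** *If $F(A)=0$ whenever $\#A\le1$, then*
$$\sum_{e\in E}\Delta_eF=F(\{1,\dots,d\}).\tag{1}$$

**Proof.** Let $c$ be a node of $T_k$ of degree $\delta_c$. Let $m_c$ be the number of edges $\{a,b\}\in E_{k+1}$ for which $c$ is the common node of $a$ and $b$, with the convention $E_d=\emptyset$. These edges form a forest on $\delta_c$ nodes, so $m_c\le\delta_c-1$. Summation over the nodes of $T_k$ gives
$$\sum_c m_c=d-k-1=2(d-k)-(d-k+1)=\sum_c(\delta_c-1).$$
Hence $m_c=\delta_c-1$ for every $c$.

Every edge $c\in E$ other than the top edge is a node of the next tree. In the sum (1), the term $F(U_c)$ occurs once from $e=c$, and $\delta_c$ times with a minus sign from the edges $e$ incident to $c$. By Lemma 1(a) it also occurs $m_c$ times as $F(D_e)$. Its coefficient is therefore $1-\delta_c+m_c=0$. Only the constraint set of the top edge and sets with at most one element remain. ■

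As an illustration, take the vine $\mathcal V_5$ of [2], listed below with each edge written as $C_e|D_e$. The entries of the last column add up to $F(12345)$.

| Tree | Edges | Sum of $\Delta_eF$ over the tree |
|---|---|---|
| $T_1$ | $12,\ 23,\ 24,\ 45$ | $F(12)+F(23)+F(24)+F(45)$ |
| $T_2$ | $13\vert2,\ 14\vert2,\ 25\vert4$ | $F(123)+F(124)+F(245)-2F(12)-F(23)-2F(24)-F(45)$ |
| $T_3$ | $34\vert12,\ 15\vert24$ | $F(1234)+F(1245)-F(123)-2F(124)-F(245)+F(12)+F(24)$ |
| $T_4$ | $35\vert124$ | $F(12345)-F(1234)-F(1245)+F(124)$ |

### 2.1. Partial correlations and principal minors

Let $\mathbf R=(r_{ij})$ be a positive definite $d\times d$ correlation matrix. Put $h(A)=\log\det(\mathbf R_A)$ and $h(\emptyset)=0$. Since $r_{ii}=1$, the function $h$ also vanishes on singletons.

**Definition 1** (*Partial correlation*). Let $L\subset E_0$ and let $i,j\notin L$ be distinct. For $u,v\in\{i,j\}$ put
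$$s_{uv}=r_{uv}-\mathbf R_{u,L}\,\mathbf R_L^{-1}\,\mathbf R_{L,v},$$
where the last term is zero if $L$ is empty. The partial correlation of $i$ and $j$ given $L$ is $\rho_{ij;L}=s_{ij}/\sqrt{s_{ii}s_{jj}}$.

The $2\times2$ matrix $(s_{uv})$ is the Schur complement of $\mathbf R_L$ in $\mathbf R_{L\cup\{i,j\}}$. It is positive definite, so $|\rho_{ij;L}|<1$. Its inverse is the $\{i,j\}$ block of $\mathbf R_{L\cup\{i,j\}}^{-1}$, so Definition 1 agrees with the definition by cofactors in [2].

The entry $r_{ij}$ appears in Definition 1 only as the first term of $s_{ij}$. Thus
$$\frac{\partial\rho_{ij;L}}{\partial r_{ij}}=(s_{ii}s_{jj})^{-1/2}.\tag{2}$$
Schur's identity states that the determinant of a matrix is the determinant of an invertible principal block times that of its Schur complement. With the block $\mathbf R_L$ it gives
$$\begin{aligned}
h(L\cup\{i\})&=h(L)+\log s_{ii},\\
h(L\cup\{j\})&=h(L)+\log s_{jj},\\
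h(L\cup\{i,j\})&=h(L)+\log(s_{ii}s_{jj})+\log(1-\rho_{ij;L}^2).
\end{aligned}\tag{3}$$
Equivalent forms of (2) and (3) are used in [1,2].

### 2.2. Determinant of the Jacobian matrix

For an edge $e$ with $C_e=\{i,j\}$, let $Q_e=r_{ij}$ and $P_e=\rho_{ij;D_e}$. List the edges tree by tree, beginning with $T_1$, and form the vectors $\mathbf Q=(Q_e)$ and $\mathbf P=(P_e)$ in this order. By Lemma 1(b), $\mathbf Q$ contains each entry above the diagonal of $\mathbf R$ exactly once. Let $\mathbf J=(\partial P_e/\partial Q_f)_{e,f\in E}$. We can now prove the main result.

**Theorem 1** ([2, Theorem 4]). *For every regular vine on $d\ge2$ variables and every positive definite correlation matrix $\mathbf R$,*
$$\det(\mathbf J)=\Big[\prod_{e\in E}(1-P_e^2)^{\,d-\#D_e-2}\Big]^{-1/2}.\tag{4}$$

**Proof.** The partial correlation $P_e$ depends only on $\mathbf R_{U_e}$. By Lemma 1(b), $\mathbf J$ is therefore lower triangular. Its diagonal entries are positive by (2).

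Define
$$F(A)=(d-\#A)\,h(A).$$
Consider an edge $e$ with $C_e=\{i,j\}$ and $D_e=L$, and put $n_e=d-\#L-2$. By Lemma 1(a), (3) and (2), in that order,
$$\begin{aligned}
\Delta_eF&=n_e\,h(L\cup\{i,j\})-(n_e+1)\big[h(L\cup\{i\})+h(L\cup\{j\})\big]+(n_e+2)\,h(L)\\
&=n_e\log(1-P_e^2)-\log(s_{ii}s_{jj})\\
&=n_e\log(1-P_e^2)+2\log\frac{\partial P_e}{\partial Q_e}.
\end{aligned}$$
The function $F$ vanishes on sets with at most one element, and also on $\{1,\dots,d\}$. Summing over the edges and using Lemma 2, we obtain
$$0=\sum_{e\in E}n_e\log(1-P_e^2)+2\log\det(\mathbf J),$$
which is (4). ■

The top edge has exponent zero in (4). Omitting its factor gives the formula as displayed in [2, Eq. (8)].

## 3. Generating random correlation matrices

To pass from Theorem 1 to a sampling method, one needs two further known facts: the factorization of the determinant [4], and the freedom to choose the partial correlations arbitrarily in $(-1,1)$ [3]. Neither was used above, and both follow from Section 2.

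**Lemma 3.** *For every regular vine, $\mathbf R\mapsto\mathbf P$ is a bijection from the positive definite correlation matrices onto $(-1,1)^E$, and*
$$\det(\mathbf R)=\prod_{e\in E}(1-P_e^2).\tag{5}$$

**Proof.** By (3), $\Delta_eh=\log(1-P_e^2)$. Hence (5) is Lemma 2 with $F=h$.

Given $(p_e)\in(-1,1)^E$, we fill in a symmetric matrix with unit diagonal, taking the edges in order and making each $\mathbf R_{U_e}$ positive definite. Suppose we have reached $e=\{a,b\}$, with $C_e=\{i,j\}$. By Lemma 1(b), $r_{ij}=r_{ji}$ is the only entry of $\mathbf R_{U_e}$ still unspecified. The matrices $\mathbf R_{U_a}$ and $\mathbf R_{U_b}$ are already positive definite. Hence so is $\mathbf R_{D_e}$, and $s_{ii},s_{jj}>0$ for $L=D_e$. Exactly one value of $r_{ij}$ gives $P_e=p_e$, namely
$$r_{ij}=\mathbf R_{i,L}\,\mathbf R_L^{-1}\,\mathbf R_{L,j}+p_e\sqrt{s_{ii}s_{jj}}.\tag{6}$$
Since $|p_e|<1$, this value makes $(s_{uv})$ positive definite, and hence also $\mathbf R_{U_e}$. At the top edge we obtain the unique positive definite preimage of $(p_e)$. ■

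The Beta$(\beta,\beta)$ distribution on $(-1,1)$ has density $(1-x^2)^{\beta-1}/B(\tfrac12,\beta)$, where $B$ denotes the beta function.

**Corollary 2** (cf. [2, Section 2.4]). *Fix a regular vine on $d\ge2$ variables and $\eta>0$, and put $\beta_e=\eta+(d-\#D_e-2)/2$. For a random positive definite correlation matrix $\mathbf R$, the following are equivalent.*

(i) *The $P_e$ are independent, and $P_e$ has the Beta$(\beta_e,\beta_e)$ distribution on $(-1,1)$.*

(ii) *The entries above the diagonal of $\mathbf R$ have joint density $c_d^{-1}\det(\mathbf R)^{\eta-1}$, where*
$$c_d=\prod_{k=1}^{d-1}B\Big(\frac12,\ \eta+\frac{d-k-1}{2}\Big)^{d-k}.$$

**Proof.** By Lemma 3 and Theorem 1, $\mathbf Q\mapsto\mathbf P$ is a smooth bijection with nonvanishing Jacobian. Under this change of variables, the density in (i) corresponds to
$$\det(\mathbf J)\prod_{e\in E}\frac{(1-P_e^2)^{\beta_e-1}}{B(\frac12,\beta_e)}
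=c_d^{-1}\prod_{e\in E}(1-P_e^2)^{\eta-1}
=c_d^{-1}\det(\mathbf R)^{\eta-1}.$$
Here we used (4), (5) and the fact that $d-k$ edges have $\#D_e=k-1$. ■

A matrix with this density is thus generated by drawing the $p_e$ independently as in (i) and applying (6) tree by tree. The choice $\eta=1$ gives the uniform distribution.

## 4. Conclusions

The proof of Theorem 1 shares with [2] the basic properties of vines, the triangular form of $\mathbf J$ and the values of its diagonal entries. What follows in [2], namely its Lemmas 5 and 6, the induction on the dimension and the appeal to the determinant factorization, is replaced by the degree count in Lemma 2 and a three-line calculation at one edge. Multiple correlations and the recursive formula for partial correlations are not needed, and no variable has to be singled out.

The argument also accounts for the exponents in (4). The number $d-\#D_e-2=d-\#U_e$ is the weight that $F$ gives to the constraint set of $e$. The weight falls by one with each added variable, which produces the derivative $\partial P_e/\partial Q_e$. It is zero on the full set of variables, which makes the telescoping sum vanish.
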